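# The exceptional faces of the 6×6 copositive cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a non-zero face of the copositive cone *exceptional* if none of its non-zero elements is the sum of a positive semi-definite and a nonnegative matrix. The one-dimensional exceptional faces of $\mathcal{COP}^6$ are the exceptional extreme rays, classified by Afonin, Hildebrand and Dickinson. We extend their classification to exceptional faces of every dimension. The dimension is at most three, and it can exceed one for exactly nine minimal zero support sets up to permutation, for which we parameterize all matrices concerned. We also determine which exceptional faces are exposed. It follows that every $6\times6$ copositive matrix is the sum of a positive semi-definite matrix, a nonnegative matrix and at most three exceptional extremal matrices, and that three is optimal. The analysis corrects the December 2019 version of the list of extreme rays in three places.

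**Keywords:** copositive matrix, face, extreme ray, exposed ray, minimal zero

## 1 Introduction

A real symmetric $n\times n$ matrix $A$ is *copositive* if $x^TAx\ge0$ on $\mathbb R^n_+$. The cone $\mathcal{COP}^n$ of these matrices contains the positive semi-definite (PSD) cone $\mathcal S^n_+$ and the cone $\mathcal N^n$ of nonnegative symmetric matrices. It equals their sum for $n\le4$ [4]. Copositive matrices outside the sum are called *exceptional*.

A copositive matrix $A$ is *reduced* if no non-zero element of $\mathcal S^n_++\mathcal N^n$ can be subtracted from it without losing copositivity. Let $F(A)$ be the smallest face of $\mathcal{COP}^n$ containing $A$. The exceptional faces are precisely the faces $F(A)$ with $A\ne0$ reduced. They account for the difference between $\mathcal{COP}^n$ and $\mathcal S^n_++\mathcal N^n$. The exposed ones are, up to sign, the normal cones of the completely positive cone at its non-singular boundary points with positive entries.

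The non-exceptional extreme rays were found in [9], and the exceptional ones of order five in [10]. In order five every non-zero reduced matrix is extremal [11]. For order six, Hildebrand [11] showed that a reduced matrix with positive diagonal has one of 44 minimal zero support sets. Afonin, Hildebrand and Dickinson used this list to classify the extreme rays [1, Theorem 5.1]. They point out in [1, Section 6] that they do not classify the reduced matrices. The closure relations between their families were studied in [13]. For exposed rays and their relation to maximal faces of the completely positive cone, see [5, 14].

In this paper we classify the reduced $6\times6$ matrices, compute the dimensions of their faces, and decide which of these faces are exposed (Theorem 5.1). The one-dimensional part of the result yields a three-parameter family of extreme rays missing from [1], and two families listed there which are not extremal. These comparisons refer to the version of [1] dated December 5, 2019. We have not compared with the journal version.

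We rely on the computer-generated list of [11] and on the elimination of fifteen of its entries in [1]. For eleven further entries we prove that reduced implies extremal, and refer to [1] for the parametrization. All other entries are analysed here, by hand.

Section 2 recalls known results. Section 3 develops a method which confines all first order and copositivity conditions to a few small submatrices. Section 4 treats the support sets containing a particular chain of four triples. The classification and its consequences are in Section 5.

### 1.1 Notations

We write $ijk$ for $\{i,j,k\}$ and $A_I$ for a principal submatrix. A *zero* of a copositive matrix $A$ is a non-zero $u\ge0$ with $u^TAu=0$. It is *minimal* if no zero has strictly smaller support. The supports of the minimal zeros form the *minimal zero support set*, and we call them its *members*. The minimal zero with support $I$, unique up to scaling, is $u^I$. "Case $m$" means that the support set is No. $m$ in Table 1, at the end of the paper.

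An entry $ij$ is *covered* if a member contains $i$ and $j$. If $I$ is a member, $k\notin I$ and $(Au^I)_k=0$, we say that $(I,k)$ is *tight* and that it *binds* the entries $ik$, $i\in I$.

If $A$ has unit diagonal and entries in $[-1,1]$, we write
$$A_{ij}=-\cos\phi_{ij}=\cos d_{ij},\qquad \phi_{ij}\in[0,\pi],\quad d_{ij}=\pi-\phi_{ij}.$$
Finally, $\omega(s)=(\cos s,\sin s)$.

## 2 Known results and lower order faces

**Lemma 2.1.** *Let $A\in\mathcal{COP}^n$.*

(a) [2; 11, Corollary 3.4, Lemma 3.7] *Every zero $u$ satisfies $Au\ge0$ and is a sum of minimal zeros. A set $I$ is a member if and only if $A_I$ is PSD of corank one with a positive kernel vector.*

(b) [11, Lemma 4.1, Theorem 4.5] *$A$ is reduced if and only if every entry is covered or bound and the minimal zeros span $\mathbb R^n$.*

(c) [8, Theorem 17] *The linear span $L(A)$ of $F(A)$ consists of the symmetric $B$ with $(Bu^I)_k=0$ whenever $I$ is a member and $(Au^I)_k=0$.*

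(d) [7, Corollary 4.14] *If $A\neq0$ is reduced, every zero has at most $n-2$ positive entries.*

(e) [1, Lemmas 3.3, 3.9] *A $3\times3$ matrix with unit diagonal and entries in $[-1,1]$ is copositive if and only if $\phi_{12}+\phi_{13}+\phi_{23}\ge\pi$. It has a minimal zero of full support if and only if equality holds and the three angles are positive.*

If $(I,k)$ is tight, then $A_{I\cup k}$ is PSD. Indeed, a vector supported in $I\cup k$ can be made nonnegative by changing its sign and adding a multiple of $u^I$, and neither operation changes the value of the form. In particular, a reduced matrix with unit diagonal has entries in $[-1,1]$.

Let $A\in\mathcal{COP}^6$ be non-zero and reduced. A row with vanishing diagonal entry is nonnegative and can be subtracted, so it is zero. Then $A$ is a reduced $5\times5$ matrix padded with zeros, and it is extremal by [11]. This is Case O5 of [1]. Otherwise a positive diagonal scaling gives $A$ a unit diagonal, which we assume in Sections 3 and 4.

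**Proposition 2.2** [11, 1]**.** *Up to permutation, the minimal zero support set of a reduced $6\times6$ matrix with unit diagonal is one of the 29 sets in Table 1.*

The list of 44 sets in [11, Section 5] is derived for reduced matrices, not only extremal ones. In the numbering of [1], sets 30–42 prevent the minimal zeros from spanning $\mathbb R^6$, and sets 43 and 44 do not occur for copositive matrices [1, Sections 3.2, 3.3 and 4]. These arguments do not need extremality.

## 3 General method

### 3.1 First order conditions and copositivity

Let $\mathcal I$ be a family of pairs and triples. Let $A$ have unit diagonal and entries in $[-1,1]$. We say that $A$ *fits* $\mathcal I$ if each $A_I$, $I\in\mathcal I$, is PSD of corank one with a positive kernel vector $u^I$, which we pad with zeros. Consider the inequalities
$$d_{il}\le|\phi_{ij}-\phi_{jl}|\qquad\text{for } ijk,\ jkl\in\mathcal I,\tag{T}$$
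$$d_{ik}\le\phi_{jk}\qquad\text{for } ij\in\mathcal I,\ k\notin ij.\tag{P}$$
Inequality (P) says $A_{ik}+A_{jk}\ge0$, that is, $(Au^{ij})_k\ge0$. For (T), represent $A_{ijk}$ and $A_{jkl}$ as Gram matrices of plane unit vectors $v_i,v_j,v_k,v_l$. Then
$$(Au^{ijk})_l=u^{ijk}_i\,(A_{il}-\langle v_i,v_l\rangle),\qquad \langle v_i,v_l\rangle=\cos(\phi_{ij}-\phi_{jl}).$$
Thus (T) is equivalent to $(Au^{ijk})_l\ge0$, and also to $(Au^{jkl})_i\ge0$. Both (T) and (P) are necessary for copositivity.

We call the following sets *blocked*:

- $ijl$ and $ikl$, if $ijk,\,jkl\in\mathcal I$;
- $ikl$, if $ij,\,jkl\in\mathcal I$;
- $ik$, if $ij,\,jk\in\mathcal I$.

A set is *free* if it contains neither a blocked set nor a pair from $\mathcal I$. The next lemma combines elimination between overlapping zeros, as in [11, Theorem 3.11], with the classical use of minimal non-copositive submatrices [3, 6].

**Lemma 3.1.** *Let $A$ fit $\mathcal I$ and satisfy (T) and (P).*

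(a) *If $A_K$ is copositive for every free $K$, then $A$ is copositive. In that case every minimal zero support outside $\mathcal I$ is free.*

(b) *Let $A$ be copositive, let $I\in\mathcal I$ be a triple, and let $(I,k)$ be tight. If $I\cup k$ contains no other minimal zero support, then $I\cup k$ is free and $A_{I\cup k}$ is PSD of rank three.*

*Proof.* A blocked set supports a vector $x=u^I-u^J$, where the two zeros are scaled to agree in one common coordinate. This vector has entries of both signs. By (T) and (P),
$$x^TAx=-2(u^I)^TAu^J\le0 .$$

Let $K$ be minimal such that $A_K$ is not copositive. The minimizer $y$ of the form on the standard simplex of $\mathbb R^K$ is positive, and $A_Ky=-c\mathbf 1$ with $c>0$. Hence $K$ contains no pair $I\in\mathcal I$, because $Au^I\ge0$. If $K$ supports a vector $x$ as above, choose its sign so that $y^TA_Kx\le0$. The form is then negative on the half-line $y+tx$, $t\ge0$, which meets the boundary of the orthant. This contradicts minimality, so $K$ is free.

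Next, a PSD submatrix whose kernel is spanned by a nonnegative vector cannot support such an $x$. This finishes (a), and reduces (b) to the rank statement. A second kernel vector of $A_{I\cup k}$ would have non-zero $k$-th entry. Combining it with $u^I$ would give a zero, and hence a minimal zero, whose support lies in $I\cup k$ and contains $k$. ∎

**Corollary 3.2.** *Let $A$ be reduced, with all members of size at most three and no free set of size four. Then every uncovered entry occurs in an inequality (T) or (P) which holds with equality. The space $L(A)$ is defined by the equations $B_Iu^I=0$ for the members $I$, together with the equations $(Bu^I)_k=0$ corresponding to these equalities.*

*Proof.* Let $(I,k)$ be tight, with $I$ a triple. By Lemma 3.1(b), $I\cup k$ contains a second member $J$. If $J$ is a triple, we have an equality in (T). If $J=jk$, then every $B$ with $B_Iu^I=0$ and $B_Ju^J=0$ satisfies
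$$u^J_k(Bu^I)_k=\sum_{i\in I\setminus j}u^I_i(Bu^J)_i .$$
For $B=A$ this shows that both $(J,i)$ are tight. Their equations imply the one for $(I,k)$. Now apply Lemma 2.1(b),(c). ∎

### 3.2 Parametrization and linear dependence of minimal zeros

We use a geometric form of the factorization method of [12] and [1, Section 3.6]. Represent a member $ijk$ by plane unit vectors $v_i,v_j,v_k$, so that $u^{ijk}$ is their linear relation. A member sharing two indices with a triple already represented determines one more vector. We call the result of repeating this step a *development*. An index may receive several copies.

By induction on the number of triples:

- A vector $a$ is orthogonal to the developed zeros if and only if there is $w\in\mathbb R^2$ with $a_i=\langle w,v_i\rangle$ for all copies $v_i$.
- The equations $B_Iu^I=0$ hold for the developed triples if and only if there is a symmetric form $P$ on $\mathbb R^2$ with $B_{ij}=P(v_i,v_j)$ on each of them.

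The scalar product corresponds to $B=A$. An equality in (T) contributes the equation $B_{il}=P(v_i,v_l)$, and one in (P) contributes $B_{ik}+B_{jk}=0$.

Let $y,y'$ be two copies of one index, or let $y=v_i$, $y'=-v_j$ for a member $ij$. We call $y-y'$ a *gap*. Consistency requires
$$w\perp y-y',\qquad P(y,y)=P(y',y').$$
If $y\ne\pm y'$, the second condition says that the gap is an eigenvector of $P$. Otherwise it is void. We also use that $P$ is scalar if it takes equal values on three pairwise non-parallel unit vectors, or if it is invariant under a rotation other than $\pm\mathrm{Id}$.

A *strip* is a sequence $(i_0,\dots,i_m)$ whose consecutive triples are distinct members. Its development is
$$p_k=(-1)^k\omega(s_k),\qquad s_0=0,\quad s_{k+1}=s_k+\phi_{i_ki_{k+1}},$$
and its *length* is $s_m$. Along a strip $d_{i_ki_{k+2}}=s_{k+2}-s_k$, and (T) becomes
$$d_{i_ki_{k+3}}\le|\pi-(s_{k+3}-s_k)|.\tag{1}$$

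The bound on the length in part (a) below is [1, Lemma 3.6].

**Lemma 3.3.** *Let $A$ be copositive with unit diagonal, and let $K=\{i_0,\dots,i_4\}$ have five elements.*

(a) *A strip $(i_0,\dots,i_4,i_0)$ has length $\Sigma\le\pi$. If $\Sigma=\pi$, its four zeros are dependent. If $\Sigma<\pi$, there is no tight $(I,k)$ with $I\cup k\subset K$.*

(b) *Suppose that in (a) $i_4i_0i_1$ is also a member; we then speak of a* pentagon. *If $A$ is reduced of order six, then $\Sigma<\pi$, the five zeros are independent, and $B_K$ is a multiple of $A_K$ for all $B\in L(A)$.*

(c) *If $i_0i_4$ is a member, a strip $(i_0,\dots,i_4)$ has length $\Sigma\le\pi$. If $\Sigma=\pi$, the four zeros are dependent. If $\Sigma<\pi$, both inequalities (1) are strict, and $u^TAu'>0$ for any two of the four zeros.*

*Proof.* (a) If $\Sigma>\pi$, the first and last inequalities (1) give $s_3-\pi\ge\Sigma-s_3$ and $\Sigma-s_2-\pi\ge s_2$. Their sum is $s_3-s_2\ge\pi$, which is impossible. If $\Sigma=\pi$, then $p_5=p_0$, and the zeros lie in the three-dimensional space of relations among five plane vectors.

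If $\Sigma<\pi$, the first and last inequalities (1) are strict. So is the middle one, because copositivity on $i_4i_0i_1$ gives $d_{i_1i_4}\le\Sigma-(s_4-s_1)$. If $i_4i_0i_1$ is a member, the same holds for the cyclic shifts of the strip. The other five triples of $K$ are blocked, and every four-element subset of $K$ contains one of them. Lemma 3.1(b) now excludes all tight $(I,k)$ inside $K$.

(b) If $\Sigma=\pi$, then $A_K$ is PSD and the sum of the five zeros contradicts Lemma 2.1(d). Continue the strip by $i_1$. The rotation by $\Sigma+\pi\in(\pi,2\pi)$ maps $p_0,p_1$ to $p_5,p_6$, so it must fix $w$ and $P$. Hence $w=0$ and $P$ is scalar.

(c) Inequality (P) at $k=i_2$ says $\Sigma\le\pi$. Equality gives $p_4=-p_0$, and dependence as in (a). Let $\Sigma<\pi$. Then (P) gives $d_{i_0i_3}\le\Sigma-s_3<\pi-s_3$, and similarly for $d_{i_1i_4}$. The last claim follows, since all three triples contain $i_2$, where (P) is strict. ∎

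If a reduced $6\times6$ matrix has exactly six members, its minimal zeros are independent, so all these lengths are less than $\pi$.

The computations have a converse for any matrix fitting the members concerned. If $\Sigma<\pi$, the first and last inequalities (1) in (a) hold strictly, and in (c) both follow strictly from (P).

### 3.3 Support sets which do not occur

**Proposition 3.4.** *No reduced matrix belongs to Cases 21, 23, 24, 25, 27 or 28.*

*Proof.* Each row below gives a strip and an uncovered entry. By Lemma 3.3(a), only the listed $(I,k)$ can bind this entry. In each instance $I\cup k$ contains no second member but contains a blocked set. By Lemma 3.1(b) the entry is not bound.

| Case | strip | entry | candidates $(I,k)$ | blocked subsets |
|---|---|---|---|---|
| 21 | (6,4,1,3,5,6) | 45 | (256,4) | 246 |
| 23 | (2,5,3,4,6,2) | 56 | none | |
| 24 | (4,2,1,3,6,4) | 26 | (125,6), (356,2) | 126, 236 |
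| 25 | (4,2,1,3,6,4) | 26 | (125,6), (456,2) | 126, 245 |
| 28 | (5,4,2,1,3,5) | 34 | (456,3) | 356 |

In Case 27 the sets 136, 456, 234 and 235 are blocked. Hence only $(124,6)$ can bind the entry 26, and $A_{1246}$ is PSD. The strip $(5,4,2,1,3,5)$ gives
$$d_{45}>\phi_{24}+\phi_{12}+\phi_{13}+\phi_{35}.$$
By (T), $d_{45}\le|\phi_{34}-\phi_{35}|$, so $\phi_{34}>d_{45}$. Also by (T), $d_{16}<\phi_{13}+\phi_{36}$. Therefore
$$d_{46}=\phi_{34}+\phi_{36}>(\phi_{24}+\phi_{12})+(\phi_{13}+\phi_{36})>d_{14}+d_{16}.$$
This violates the triangle inequality for the unit vectors with Gram matrix $A_{146}$. ∎

### 3.4 Support sets which force extremality

**Proposition 3.5.** *Every reduced matrix in Cases 1–6 and 14 is extremal.*

*Proof.* A free set contains at most one of the indices 1, 2, 3, and none of 1456, 2456, 3456 is free. So Corollary 3.2 applies. Let $B\in L(A)$. Its diagonal entries agree along the two-element members. We first show that they all agree.

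Suppose that $1k$, $1l$, $ijk$, $ijl$ are members. Then $v_k\ne v_l$, since otherwise $u^{ijk}-u^{ijl}$, suitably scaled, is proportional to $u^{1k}-u^{1l}$. Both vectors lie in the open cone spanned by $-v_i,-v_j$, so they are not parallel. We call $k,l$ *twins*.

In Cases 1 and 14 the two-element members form a connected graph. In Cases 2, 3, 4, 5 the form $P$ takes equal values on the vectors with indices 345, 234, 134, 123, respectively. These are pairwise non-parallel, by the remark on twins and by Lemma 3.3(c). The lemma is applied to $(3,4,5,6,1)$ in Case 4, and to $(2,6,4,5,1)$ and $(3,6,4,5,1)$ in Case 5. Hence $P$ is scalar.

In Case 6 the strip $(6,2,4,5,3,6)$ has length less than $\pi$. The conditions on $w$ are orthogonality to $p_0-p_5$ and $p_1-p_4$, and both vectors are eigenvectors of $P$. Their lines meet at the angle $|\phi_{26}-\phi_{36}|/2<\pi/2$. Since the zeros span,
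$$\phi_{26}\ne\phi_{36},\tag{2}$$
and $P$ is scalar.

After subtracting a multiple of $A$, we may assume that $B$ has zero diagonal. Then its covered entries vanish. The uncovered ones vanish too, provided no equality in (P) involves two uncovered entries. Two such entries would lie in $(-1,1)$, whereas blocked pairs have entry 1. By Table 1 the only candidate is $A_{16}+A_{26}$ in Case 2. There (P) gives
$$A_{16}+A_{26}\ge\cos\phi_{36}+\cos\phi_{56}>0.\tag{3}$$
Thus $B=0$. ∎

### 3.5 Cases 7–10, 13 and 20

Listing the blocked sets leaves the following free triples which are not members.

| Case | 7 | 8 | 9 | 10 | 13 | 20 |
|---|---|---|---|---|---|---|
| triples | none | 356 | 156 | 236 | 135, 246 | none |

A free set of size four would contain at least three such triples, so there is none. Lemma 3.1 and Corollary 3.2 therefore give the following criterion. A matrix fitting one of these families is reduced, with exactly this support set, if and only if:

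1. (T) and (P) hold, and every uncovered entry exceeds $-1$ and occurs in an equality among them;
2. the triples in the table have angle sum greater than $\pi$;
3. the zeros span $\mathbb R^6$.

We evaluate these conditions and compute $L(A)$. An uncovered entry occurring in just one equality, together with covered entries only, is determined by $P$ and imposes no condition on it.

**Case 7.** Put $\phi_i=\phi_{i,i+1}$ for $1\le i\le5$. Lemma 3.3(c), applied to $(1,2,3,4,5)$ and $(2,3,4,5,6)$, gives
$$\max(\phi_1,\phi_5)+\phi_2+\phi_3+\phi_4<\pi$$
and makes all of (T) strict. Then (P) yields $d_{14}=\phi_4$, $d_{36}=\phi_2$ and $d_{16}=d_{25}=\min(\phi_1,\phi_5)$.

The directions of the gaps $v_1+v_5$ and $v_2+v_6$ differ by $(\phi_1+\phi_5)/2$ modulo $\pi$. So the zeros span, and $P$ is scalar unless $\phi_1+\phi_5=\pi$. In that case the gaps allow a two-dimensional space of forms. If $\phi_1\ne\phi_5$, there is no further condition.

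If $\phi_1=\phi_5$, the entry 16 occurs in two equalities, which give $B_{12}=B_{56}$. Then $P$ is invariant under the rotation taking $(v_1,v_2)$ to $(v_5,v_6)$. Its angle lies in $(0,\pi)$, so $P$ is scalar.

In Cases 8–10 we use the notation of [1]:
$$(\phi_1,\dots,\phi_6)=(\phi_{34},\phi_{13},\phi_{35},\phi_{46},\phi_{26},\phi_{56}).\tag{4}$$

**Case 8.** The triple 356 gives $\phi_1+\phi_4<\phi_3+\phi_6$, and (P) at $k=5$ gives $\phi_2+\phi_3+\phi_5+\phi_6\le\pi$. These imply that the strip $(1,3,4,6,2)$ has length less than $\pi$. Hence $d_{23}=\phi_2$, $d_{16}=\phi_5$, and (T) gives $d_{45}=\min(|\phi_1-\phi_3|,|\phi_4-\phi_6|)$.

Develop $(5,1,3,4,6,2,5)$. Here $s_6\in(\pi,2\pi)$ and $s_5-s_1\in(0,\pi)$. The directions of the gaps $p_0-p_6$ and $p_1+p_5$ differ by
$$\tfrac12(\pi+\phi_2+\phi_3-\phi_5-\phi_6)\in(0,\pi).$$
So the zeros span, and $P$ is scalar unless $\phi_2+\phi_3=\phi_5+\phi_6$. Assume this equality. The forms allowed by the gaps are those invariant under the reflection with axis $\omega(s_6/2)$. This reflection exchanges $p_0$ with $p_6$, and $p_1$ with $p_5$. Two further equations can occur.

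- If the two bounds on $d_{45}$ agree, then $\phi_3-\phi_1=\phi_6-\phi_4$, so $p_3$ lies on the axis. The equation $P(p_3,p_0)=P(p_3,p_6)$ then holds automatically.
- If (P) is an equality at $k=5$, then $\phi_2+\phi_3=\pi/2$ and $p_0\perp p_1$. The equation $0=B_{15}+B_{25}=2P(p_0,p_1)$ makes $p_1$ an eigenvector. It is neither parallel nor orthogonal to the axis, so $P$ is scalar.

**Case 9.** The member 135 requires $\phi_2+\phi_3<\pi$. The strip $(5,1,3,4,6,5)$ gives $\phi_1+\phi_4+\phi_6<\phi_3$. The strip $(1,3,4,6,2)$ gives $d_{23}=\phi_2$ and $d_{16}=\phi_5$. The triple 156 then gives $\phi_2+\phi_3+\phi_5<\pi+\phi_6$. Conversely, these inequalities make both strips shorter than $\pi$. The remaining entry is $d_{25}=\min(|\phi_5-\phi_6|,\pi-\phi_2-\phi_3)$.

The directions of the gaps of the two strips differ by
$$\tfrac12(\pi+\phi_5-\phi_2-\phi_3-\phi_6)\in(-\tfrac\pi2,\pi).$$
So the zeros span if and only if $\phi_2+\phi_3+\phi_6\ne\pi+\phi_5$. The two bounds on $d_{25}$ are then different, and there is no further equation. Hence $\dim L(A)=2$ if $\phi_5=\phi_2+\phi_3+\phi_6$, and $\dim L(A)=1$ otherwise.

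**Case 10.** The strip $(4,1,3,5,6,4)$ gives $\phi_3+\phi_4+\phi_6<\phi_1$, and (P) at $k=4$ gives $\chi:=\phi_1+\phi_2+\phi_4+\phi_5\le\pi$. Hence $\phi_2+\phi_3+\phi_5+\phi_6<\pi$. Comparing the bounds (T) and (P), we get $d_{23}=\phi_2$, $d_{16}=\phi_5$ and $d_{25}=|\phi_5-\phi_6|$, each from a single equality. The triple 236 has angle sum greater than $\pi$.

Develop $(4,1,3,5,6,4,2)$. The gaps are $p_0-p_5$ and $p_1+p_6$, where
$$s_6-s_1=\pi+\phi_2+\phi_3+\phi_6-\phi_5\in(0,2\pi).$$
Their directions differ by $(\pi-\chi)/2$ modulo $\pi$. So the zeros span if and only if $\chi<\pi$, and the gaps are never orthogonal. The second gap imposes no condition on $P$ exactly when $s_6-s_1=\pi$. Thus $\dim L(A)=2$ if $\phi_5=\phi_2+\phi_3+\phi_6$, and $\dim L(A)=1$ otherwise.

**Case 13.** With indices modulo 6, put $\phi_i=\phi_{i,i+1}$, $\sigma_i=\phi_i+\phi_{i+1}+\phi_{i+2}$ and $S=\sum_i\phi_i$. The triples 135 and 246 give $S<2\pi$, and (T) gives
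$$d_{i,i+3}=\min(|\pi-\sigma_i|,|\pi-\sigma_{i+3}|).$$
Let $v_1,v_2,\dots$ be the vectors obtained by developing around the cycle. Then $v_{i+6}$ is $v_i$ rotated by $S$, and this rotation must fix $w$ and $P$. So the zeros span, and $P$ is scalar unless $S=\pi$.

Let $S=\pi$. Then $v_{i+6}=-v_i$ and $A_{i,i+3}=|\langle v_i,v_{i+3}\rangle|$. For $B\in L(A)$ we have $B_{i,i+3}=\pm P(v_i,v_{i+3})$, where $\pm$ is the sign of $\langle v_i,v_{i+3}\rangle$. If $\sigma_i=\pi/2$, both signs apply, and $v_i,v_{i+3}$ must be eigenvectors of $P$. The vectors $v_1,\dots,v_6$ are pairwise non-parallel. Hence the dimension is 3, 2 or 1 according as none, one, or at least two of $\sigma_1,\sigma_2,\sigma_3$ equal $\pi/2$.

In the three-dimensional case,
$$F(A)\cong\{P\succeq0:\ \langle v_i,v_{i+3}\rangle P(v_i,v_{i+3})\ge0,\ i=1,2,3\}.\tag{5}$$
These conditions are necessary, because every $B\in F(A)$ has $B_I\succeq0$ and $Bu^I\ge0$ for all members $I$. Conversely, if $P\succ0$ satisfies them, use $P$ as the scalar product. After diagonal scaling, $B$ is of the form just described. Its angle sum is an odd multiple of $\pi$ less than $3\pi$, hence equals $\pi$. So $B$ is copositive, and (5) follows by taking closures.

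**Case 20.** By (P), all uncovered entries other than 45 and 46 equal 1. These two can only occur in the equality $A_{45}+A_{46}=0$. The members form a connected non-bipartite graph, so the zeros span and every $B\in L(A)$ has constant diagonal. The value $B_{45}=-B_{46}$ is arbitrary, and $\dim L(A)=2$.

## 4 Special cases

The remaining support sets contain $\mathcal B=\{345,145,125,123\}$, which forms the strip $(3,4,5,1,2,3)$. Put
$$(\alpha,\beta,\gamma,\delta,\varepsilon)=(\phi_{12},\phi_{23},\phi_{34},\phi_{45},\phi_{15}),\qquad \alpha+\beta+\gamma+\delta+\varepsilon=\pi-2\eta .$$
For a reduced matrix, Lemma 3.3 gives $\eta\ge0$, and $\eta>0$ except possibly in Case 17.

### 4.1 Cases 22, 26 and 29

**Proposition 4.1.** *No reduced matrix belongs to these cases.*

*Proof.* In Cases 26 and 29 we show that the uncovered entry 46 is not bound. The blocked sets 134 and 236 exclude $(136,4)$ and $(234,6)$.

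Suppose that $(345,6)$ is tight. Develop $(3,4,5,1)$ and write $A_{3456}$ as the Gram matrix of $v_3,v_4,v_5$ and a unit vector $x\in\mathbb R^3$. The inequality $(Au^{145})_6\ge0$ says $A_{16}\ge\langle x,v_1\rangle$, that is, $\angle(x,-v_1)\le\phi_{16}$. Hence
$$\pi-\phi_{36}=\angle(v_3,x)\le\gamma+\delta+\varepsilon+\phi_{16}.$$
Since $\phi_{16}+\phi_{36}=\alpha+\beta$, this contradicts $\eta>0$. The same argument with $1\leftrightarrow3$, $4\leftrightarrow5$ excludes $(145,6)$. In Case 29 it thereby excludes the equivalent $(156,4)$.

In Case 22, (P) gives $d_{36}\le\beta$ and $d_{46}\le\pi-\beta-\gamma$, so $d_{36}+d_{46}\le d_{34}$. If $(345,6)$ were tight, $A_{346}$ would therefore be PSD and singular. But the kernel of $A_{3456}$ would be spanned by $u^{345}$, by Lemma 3.1(b). So $(345,6)$ is not tight, and by symmetry neither is $(145,6)$.

As in Corollary 3.2, the entries 46 and 56 must then occur in equalities (P). Thus $\phi_{46}=\beta+\gamma$ and $\phi_{56}=\alpha+\varepsilon$. The triple 456 has angle sum $\pi-2\eta$, contradicting copositivity. ∎

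### 4.2 Parametrization

Suppose that $A$ fits $\mathcal B\cup\{156\}$. This determines all entries except 24, 26, 36, 46 in terms of the five angles above and
$$q=\phi_{16}-\alpha,\qquad r=\phi_{56}-\delta,\qquad\text{where}\quad q+r=\beta+\gamma+2\eta<\pi .$$
The two inequalities (T) involving 156 are
$$d_{26}\le|q|,\qquad d_{46}\le|r|.\tag{6}$$
This family blocks 124, 134, 135, 235, 245, 126, 256, 146 and 456. Its free triples outside the family are 136, 356 and the subsets of 2346. Its only free set of size greater than three is 2346.

Develop the strip and attach 156. Let $v_3$ be the copy of the index 3 in 345, and $v_3'$ the copy in 123. In suitable orthonormal coordinates,
$$v_2=\omega(\eta+\beta),\quad v_3'=-\omega(\eta),\quad v_3=-\omega(-\eta),\quad v_4=\omega(-\eta-\gamma),\quad v_6=\omega(\psi),$$
where $\psi=\eta+\beta-q=r-\eta-\gamma$. If $\eta>0$, the gap $v_3-v_3'$ lies on the second axis. Hence $P$ is diagonal. The vector $a$ of first coordinates of $v_1,\dots,v_6$ spans the orthogonal complement of the five zeros.

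We write $\theta=\phi_{36}$. A member 236 gives the further copy $\omega(\eta-\theta)$ of the index 6, and a member 346 gives the copy $\omega(\theta-\eta)$.

### 4.3 Cases 15–18

**Proposition 4.2.** *Every reduced matrix in Cases 15–18 is extremal.*

*Proof.* In Cases 15–17 the set 2346 is not free. In Case 18 every triple containing 56 is blocked, and 12345 and 12346 carry pentagons. So there is no free set of size four. No inequality (P) involves two uncovered entries. As in Proposition 3.5, it suffices to show that every $B\in L(A)$ has constant diagonal. In Cases 15, 16 and 18 this follows from Lemma 3.3(b), because the index 6 forms a member with two indices of the pentagon.

In Case 17 the strips $(6,5,1,2,3,6)$ and $(6,1,5,4,3,6)$ give $\theta\le q-\beta$ and $\theta\le r-\gamma$. Hence $\eta\ge\theta>0$ and $|\psi|\le\eta-\theta<\pi/2$. A non-scalar diagonal $P$ would force $\cos\psi=\cos(\eta-\theta)$. Then $a$ would be orthogonal to all seven minimal zeros, which is impossible. ∎

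### 4.4 Copositivity in Cases 11, 12 and 19

These support sets are $\mathcal B\cup\{156,K\}$ with $K=234$, $236$ and $2346$, respectively. Consider the condition
$$\begin{gathered}\eta,q,r>0,\qquad d_{26}\le q,\qquad d_{46}\le r,\\ A_{2346}\text{ is PSD of rank 3, with a kernel vector }u\ge0\text{ of support }K.\end{gathered}\tag{7}$$

The second line has a geometric meaning. The block $A_{2346}$ is the Gram matrix of unit vectors $x_2,x_3,x_4,x_6\in\mathbb R^3$, and $z=-x_3$ lies in the non-degenerate spherical triangle $x_2x_4x_6$. Its distances from the vertices are $\beta,\gamma,\theta$. It lies inside the side $x_2x_4$ in Case 11, inside the side $x_2x_6$ in Case 12, and in the interior in Case 19.

For Case 19 the following lemma is essentially [1, Lemma 4.7].

**Lemma 4.3.** *A matrix fitting $\mathcal B\cup\{156\}$ is reduced with support set $\mathcal B\cup\{156,K\}$ if and only if (7) holds and*
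$$\Delta:=u_2\cos(\eta+\beta)-u_3\cos\eta+u_4\cos(\eta+\gamma)+u_6\cos\psi\ne0 .$$

*Proof.* Let $A$ be reduced with this support set. In Case 11 only $(234,6)$ can bind the entry 36, by Lemma 3.1(b). In Case 12 only $(236,4)$ can bind the entry 24, by Lemma 3.3(a). Lemma 3.1(b) then gives the second line of (7), which is immediate in Case 19.

The triple 136 contains no member, so its angle sum exceeds $\pi$. This says $\theta>\beta-q$. On the other hand $\theta\le\beta+d_{26}\le\beta+|q|$ by (6). Hence $q>0$. The triple 356 gives $r>0$ in the same way, and (7) follows.

Conversely, assume (7) and apply Lemma 3.1 to $\mathcal B\cup\{156\}$. The inequalities (T) hold by (7), by $\eta>0$, and because $d_{24}\le\beta+\gamma<\pi-\alpha-\delta-\varepsilon$. The vertex $x_6$ does not lie on the arc from $x_2$ to $z$, so $\theta>\beta-d_{26}\ge\beta-q$. Similarly $\theta>\gamma-r$. Thus 136 and 356 have angle sums greater than $\pi$.

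It follows that $A$ is copositive and that $K$ is its only further member. Every entry is covered or bound by $u$. The six zeros span if and only if $a^Tu=\Delta\ne0$. ∎

### 4.5 Dimension in Cases 11, 12 and 19

Assume (7), and let $t$ be the number of equalities among $d_{26}\le q$ and $d_{46}\le r$. Every $B\in L(A)$ comes from a diagonal form $P$ and satisfies
$$B_{2346}u=0,\qquad B_{26}=P(v_2,v_6)\ \text{ if }d_{26}=q,\qquad B_{46}=P(v_4,v_6)\ \text{ if }d_{46}=r.\tag{8}$$

For reduced $A$ there are no other equations. Lemma 3.3(a) excludes tight $(I,k)$ inside 12345. In Case 12 it also excludes those inside 12356, by the strip $(6,5,1,2,3,6)$. Lemma 3.1(b) excludes whichever of $(123,6)$, $(345,6)$, $(156,3)$ remain. Finally, if $(2346,1)$ were tight in Case 19, then $A_{12346}$ would be PSD and $(123,4)$ would be tight. The same argument excludes $(2346,5)$.

**Case 11.** By Lemma 3.3(b), the zeros span and $P$ is scalar; the proof of these two assertions uses only $\eta>0$. The entries $B_{26},B_{36},B_{46}$ satisfy $1+t$ independent equations. Hence $\dim L(A)=3-t$.

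**Case 12.** Here $d_{26}=\beta+\theta$, and the index 6 has the copies $\omega(\psi)$ and $\omega(\eta-\theta)$. We have
$$(\eta-\theta)-\psi=q-d_{26}\in[0,\pi),\qquad(\eta-\theta)+\psi=r-\gamma-\theta\in(-2\pi,\pi).$$
The zeros are dependent if and only if $\cos\psi=\cos(\eta-\theta)$. So $A$ is reduced if and only if $d_{26}<q$ and $\gamma+\theta\ne r$.

A non-scalar $P$ is then possible if and only if $\cos\psi=-\cos(\eta-\theta)$, that is, $\gamma+\theta-r=\pi$. The entries $B_{24},B_{46}$ satisfy $1+t$ independent equations. Hence the dimension is $3-t$ if $\gamma+\theta-r=\pi$, and $2-t$ otherwise.

**Case 19.** For each diagonal $P$, the system $B_{2346}u=0$ has a unique solution $B_{24},B_{26},B_{36},B_{46}$. Indeed, row 3 determines $B_{36}$, and the other three rows have determinant $\pm2u_2u_4u_6$. Thus the dimension is 2 if $t=0$.

Let $d_{46}=r$. As in [1, Lemma 4.2], $B_{2346}u=0$ implies that $B$ takes the same value on the parts of $u$ supported in 23 and in 46. So the last equation in (8) is equivalent to
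$$P(y_1,y_1)=P(y_2,y_2),\qquad y_1=u_2v_2+u_3v_3',\quad y_2=u_4v_4+u_6v_6.\tag{9}$$
Scale $u$ so that $y=u_4x_4+u_6x_6=-u_2x_2-u_3x_3$ is a unit vector. It is the point where the arc from $x_2$ through $z$ meets the side $x_4x_6$. Let $\tau$ and $\rho$ be its distances from $z$ and $x_4$. Then
$$y_1=-\omega(\eta-\tau),\qquad y_2=\omega(\rho-\eta-\gamma),\qquad\Delta=\cos(\rho-\eta-\gamma)-\cos(\eta-\tau).$$

The difference of the two arguments is $\beta+\tau+\rho-q-r$. It lies in $(-\pi,0)$, because the strict triangle inequality gives $\beta+\tau+\rho<d_{26}+d_{46}\le q+r<\pi$. Their sum is $\rho-\gamma-\tau\in(-2\pi,0)$. Hence $\Delta\ne0$ automatically, and (9) holds for all diagonal $P$ if and only if
$$\gamma+\tau-\rho=\pi.\tag{10}$$

The case $d_{26}=q$ is symmetric under $1\leftrightarrow5$, $2\leftrightarrow4$. Since $\tau<\gamma+\rho$, equation (10) forces $\gamma>\pi/2$, and its mirror image forces $\beta>\pi/2$. These are incompatible, so the dimension is 1 whenever $t=2$.

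## 5 Classification

In the following list all named angles are positive, and the covered entries are determined by requiring that $A$ fit the support set. The dimension of $F(A)$ is one unless stated otherwise.

**Case 7.** Here $\phi_i=\phi_{i,i+1}$ and $\max(\phi_1,\phi_5)+\phi_2+\phi_3+\phi_4<\pi$, with
$$d_{14}=\phi_4,\qquad d_{36}=\phi_2,\qquad d_{16}=d_{25}=\min(\phi_1,\phi_5).$$
The dimension is 2 if $\phi_1+\phi_5=\pi$ and $\phi_1\ne\phi_5$.

In Cases 8–10 the angles are those of (4), and $d_{23}=\phi_2$, $d_{16}=\phi_5$.

**Case 8.** Here $\phi_1+\phi_4<\phi_3+\phi_6\le\pi-\phi_2-\phi_5$ and $d_{45}=\min(|\phi_1-\phi_3|,|\phi_4-\phi_6|)$. The dimension is 2 if $\phi_2+\phi_3=\phi_5+\phi_6<\pi/2$.

**Case 9.** Here
$$\phi_1+\phi_4+\phi_6<\phi_3<\pi-\phi_2,\qquad\phi_2+\phi_3+\phi_5<\pi+\phi_6,\qquad\phi_2+\phi_3+\phi_6\ne\pi+\phi_5,$$
and $d_{25}=\min(|\phi_5-\phi_6|,\pi-\phi_2-\phi_3)$. The dimension is 2 if $\phi_5=\phi_2+\phi_3+\phi_6$.

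**Case 10.** Here $\phi_3+\phi_4+\phi_6<\phi_1<\pi-\phi_2-\phi_4-\phi_5$ and $d_{25}=|\phi_5-\phi_6|$. The dimension is 2 if $\phi_5=\phi_2+\phi_3+\phi_6$.

**Case 11.** Condition (7) holds with $K=234$. The dimension is $3-t$.

**Case 12.** Condition (7) holds with $K=236$, $d_{26}<q$ and $\gamma+\theta\ne r$. The dimension is $3-t$ if $\gamma+\theta-r=\pi$, and $2-t$ otherwise.

**Case 13.** Here $\phi_i+\phi_{i+1}<\pi$, $S<2\pi$ and $d_{i,i+3}=\min(|\pi-\sigma_i|,|\pi-\sigma_{i+3}|)$. If $S=\pi$, the dimension is 3 when none of $\sigma_1,\sigma_2,\sigma_3$ equals $\pi/2$, and 2 when exactly one does.

**Case 19.** Condition (7) holds with $K=2346$, and $\Delta\ne0$, which is automatic for $t\ge1$. The dimension is 2 if $t=0$. It is also 2 if $t=1$ and (10) holds, where the labelling is chosen so that $d_{46}=r$.

**Case 20.** Here $A_{45}=-A_{46}\in(-1,1)$, and all other uncovered entries equal 1. The dimension is 2.

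Our main result is the following.

**Theorem 5.1.** *Let $C\in\mathcal{COP}^6$. The face $F(C)$ is exceptional if and only if $C=\Pi^TDAD\Pi$, where $\Pi$ is a permutation matrix, $D$ is positive diagonal, and $A$ is*

(i) *an exceptional extremal matrix in Case O5, 1–6 or 14–18, or*

(ii) *one of the matrices listed above in Cases 7–13, 19 and 20.*

*In (ii) the dimension of the face is as listed. In particular, every exceptional face has dimension at most three.*

*An exceptional face $F(C)$ is exposed if and only if every pair of indices lies in the support of a zero of $C$. This happens exactly in Cases O5 and 13–19, in Case 7 with $\phi_1=\phi_5$, and in Case 8 with $\phi_2+\phi_3+\phi_5+\phi_6=\pi$.*

*Proof.* Everything except exposedness was proved in Sections 2–4.

The smallest exposed face containing $A$ consists of the copositive $B$ whose form vanishes at all zeros of $A$. Call two members $I,J$ *compatible* if $(u^I)^TAu^J=0$. Equivalently, $(I,k)$ is tight for all $k\in J\setminus I$. Then $u^I+u^J$ is a zero, so every such $B$ satisfies $(Bu^I)_k=0$ for $k\in J$. Consequently $F(A)$ is exposed if each tight $(I,k)$ has a *witness*, meaning a member which contains $k$ and is compatible with $I$.

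Suppose, on the other hand, that no zero support contains the pair $ij$. The nonnegative matrix with ones only at the positions $(i,j)$ and $(j,i)$ then vanishes at all zeros but is not in $F(A)$. So $F(A)$ is not exposed. For an uncovered entry $ij$, this happens exactly when no member containing $i$ is compatible with one containing $j$.

*Exposed cases.* If $(I,k)$ is tight and $I\cup k$ contains a second member, that member is a witness. By Lemma 3.1(b) and Section 4.5, this settles Cases 13 and 16–19. It also settles Case 14, where all entries are $\pm1$.

In Case O5 the $5\times5$ block either has entries $\pm1$ or is a pentagon without tight $(I,k)$. The member $\{6\}$ is compatible with all others, so witnesses exist.

In Cases 7, 8 and 15 only the equalities (P) remain.

- In Case 7 with $\phi_1=\phi_5$, the member 15 is tight at 2, 4, 6, with witnesses 26 and 456. The member 26 is symmetric.
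- In Case 8 with $\phi_2+\phi_3+\phi_5+\phi_6=\pi$, the member 12 is tight at 3, 5, 6, with witnesses 135 and 256.
- In Case 15, (P) at $k=1,5$ gives $q\ge\beta$ and $r\ge\gamma$. Comparison with (6) shows that $d_{26}=\beta$ and $d_{46}=\gamma$. So 36 is tight at 2 and 4, with witness 234. If it is also tight at 1 or 5, then 123 or 345 is a witness.

*Non-exposed cases.* We find a pair which lies in no zero support.

- Cases 1 and 2: the pair 26. The member 12 is not tight at 6, by $A_{16}=1$ and by (3), respectively. The member 25 is not tight at 3 or 4, and every member containing 6 contains 3 or 4.
- Case 3: the pair 15. For twins $k,l$ attached to $ij$, the member $1k$ cannot be tight at both $i$ and $j$. Otherwise (P) for $1l$ gives $\phi_{ki}\le\phi_{li}$ and $\phi_{kj}\le\phi_{lj}$, whence $v_k=v_l$.
- Cases 4 and 5: the pairs 36 and 25, respectively, by Lemma 3.3(c).
- Case 6: one of 14 and 15. By the twin argument and Lemma 2.1(d), the first requires that 12 and 246 be compatible, and the second that 13 and 356 be compatible. Together these give $\phi_{26}=d_{16}=\phi_{36}$, contradicting (2).
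- Case 7 with, say, $\phi_1<\phi_5$: the pair 14. The member 123 is not tight at 4, and 15 is not tight at 3 or 6.
- Case 8 with strict inequality: the pair 23. The members 246 and 256 are not tight at 3, and 12 is not tight at 4 or 5.
- Cases 9 and 10: the pair 16. The members 134 and 135 are not tight at 6. The member 12 is not tight at 4, nor at 5 in Case 10.
- Cases 11 and 12: the pairs 36 and 24, respectively. By Section 4.5, none of $(156,3)$, $(345,2)$, $(145,2)$ is tight.
- Case 20: the pair 45, because $(14,5)$ is not tight. ∎

**Corollary 5.2.** *Every matrix in $\mathcal{COP}^6$ is the sum of an element of $\mathcal S^6_++\mathcal N^6$ and at most three exceptional extremal matrices. The number three cannot be lowered.*

*Proof.* Given $C$, the set of $M\in\mathcal S^6_++\mathcal N^6$ with $C-M$ copositive is compact. Maximize over it a linear functional which is positive on $\mathcal{COP}^6\setminus\{0\}$. The remainder $C-M$ is reduced. By Theorem 5.1 and Carathéodory's theorem, it is a sum of at most three extremal elements of its face.

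For sharpness, take Case 13 with $S=\pi$ and view the forms $P\succeq0$ of trace one as a disc. The equation $P(v_i,v_{i+3})=0$ defines the chord joining the rank one forms with kernels $v_i$ and $v_{i+3}$. The end points of the three chords interlace. For generic angles the chords are not concurrent, so they bound a triangle inside the open disc. Take an interior point of the triangle as the scalar product. By (5), the resulting matrix lies in the relative interior of a three-dimensional simplicial exceptional face. All summands of a decomposition lie in that face, so three are needed. ∎

**Corollary 5.3.** *Let $X$ be a non-singular $6\times6$ matrix with positive entries on the boundary of the completely positive cone. The supporting hyperplane at $X$ is unique, unless $\mathcal{COP}^6\cap X^\perp$ is a face of dimension 2 or 3 from Case 13, or of dimension 2 from Case 19.*

*Proof.* The matrix $X$ has positive inner product with every non-zero element of $\mathcal S^6_++\mathcal N^6$. Hence $\mathcal{COP}^6\cap X^\perp$ is an exposed exceptional face, and Theorem 5.1 applies. ∎

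**Remark 5.4.** The one-dimensional faces in Theorem 5.1 differ from the list in [1, Section 5] in three places. We use the angles of [1].

1. In Case 7 the matrices with $\phi_1=\phi_5=\pi/2$ and $\phi_2+\phi_3+\phi_4<\pi/2$ generate exposed extreme rays. The condition $\phi_1+\phi_5\ne\pi$ in [1] omits them.
2. In Case 8 the matrices with $\phi_2+\phi_3=\phi_5+\phi_6<\pi/2$ and $\phi_1+\phi_6=\phi_3+\phi_4$ are listed in [1], but their faces have dimension two. An example is $\phi_1=\phi_2=\phi_4=\phi_5=\pi/12$, $\phi_3=\phi_6=\pi/6$.
3. In Case 12 our $\gamma,\theta,r$ are $\phi_6,\phi_7,\phi_4-\phi_3$. The matrices with $\phi_3+\phi_6+\phi_7-\phi_4=\pi$ are listed in [1], but their faces have dimension two. An example is $\phi_1=\phi_2=\phi_3=\phi_5=\pi/18$, $\phi_4=\pi/6$, $\phi_6=\phi_7=5\pi/9$.

In addition, no exception is needed in [1, Theorem 4.8(ii)], since all matrices in Case 19 with $t=2$ are extremal.

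## 6 Conclusion

Six is the first order in which a non-zero reduced copositive matrix need not be extremal. Its face has dimension at most three, and dimension three occurs only for the support sets 11, 12 and 13. It is also the first order with exceptional extreme rays which are not exposed. Among exceptional faces, the only obstruction to exposedness is a pair of indices lying in no zero support.

Lemma 3.1 and the description by gaps hold in every order. The classification itself depends on the list of support sets from [11], and we make no claim for $n\ge7$.

## References

[1] A. Afonin, R. Hildebrand, P. J. C. Dickinson. The extreme rays of the 6×6 copositive cone. Preprint, December 5, 2019. Journal version: *J. Global Optim.*, 79:153–190, 2021.

[2] L. D. Baumert. Extreme copositive quadratic forms. *Pacific J. Math.*, 19:197–204, 1966.

[3] R. W. Cottle, G. J. Habetler, C. E. Lemke. On classes of copositive matrices. *Linear Algebra Appl.*, 3:295–310, 1970.

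[4] P. H. Diananda. On nonnegative forms in real variables some or all of which are nonnegative. *Proc. Cambridge Philos. Soc.*, 58:17–25, 1962.

[5] P. J. C. Dickinson. Geometry of the copositive and completely positive cones. *J. Math. Anal. Appl.*, 380:377–395, 2011.

[6] P. J. C. Dickinson. A new certificate for copositivity. *Linear Algebra Appl.*, 569:15–37, 2019.

[7] P. J. C. Dickinson, M. Dür, L. Gijben, R. Hildebrand. Irreducible elements of the copositive cone. *Linear Algebra Appl.*, 439:1605–1626, 2013.

[8] P. J. C. Dickinson, R. Hildebrand. Considering copositivity locally. *J. Math. Anal. Appl.*, 437:1184–1195, 2016.

[9] M. Hall, M. Newman. Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.*, 59:329–339, 1963.

[10] R. Hildebrand. The extreme rays of the 5×5 copositive cone. *Linear Algebra Appl.*, 437:1538–1547, 2012.

[11] R. Hildebrand. Minimal zeros of copositive matrices. *Linear Algebra Appl.*, 459:154–174, 2014.

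[12] R. Hildebrand. Copositive matrices with circulant zero support set. *Linear Algebra Appl.*, 514:1–46, 2017.

[13] R. Hildebrand, A. Afonin. On the structure of the 6×6 copositive cone. arXiv:2209.08039, 2022.

[14] O. I. Kostyukova, T. V. Tchemisova. Refined estimates on the dimensions of maximal faces of completely positive cones. arXiv:2603.09633, 2026.

**Table 1.** Candidate minimal zero support sets, numbered as in [1], with $\mathcal B=\{345,145,125,123\}$.

| No. | members | No. | members |
|---|---|---|---|
| 1 | 12, 13, 14, 25, 36, 456 | 16 | $\mathcal B$, 156, 234, 236 |
| 2 | 12, 13, 14, 25, 356, 456 | 17 | $\mathcal B$, 156, 236, 346 |
| 3 | 12, 13, 14, 256, 356, 456 | 18 | $\mathcal B$, 234, 346, 146, 126 |
| 4 | 12, 13, 24, 345, 156, 456 | 19 | $\mathcal B$, 156, 2346 |
| 5 | 12, 13, 145, 246, 346, 456 | 20 | 12, 13, 14, 25, 36, 56 |
| 6 | 12, 13, 245, 345, 246, 356 | 21 | 12, 134, 135, 146, 256, 356 |
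| 7 | 15, 26, 123, 234, 345, 456 | 22 | $\mathcal B$, 234, 26 |
| 8 | 12, 134, 135, 246, 346, 256 | 23 | 12, 134, 235, 345, 246, 346 |
| 9 | 12, 134, 135, 246, 346, 456 | 24 | 123, 124, 125, 136, 346, 356 |
| 10 | 12, 134, 135, 246, 356, 456 | 25 | 123, 124, 125, 136, 346, 456 |
| 11 | $\mathcal B$, 156, 234 | 26 | $\mathcal B$, 234, 136 |
| 12 | $\mathcal B$, 156, 236 | 27 | 123, 124, 135, 245, 346, 356 |
| 13 | 123, 234, 345, 456, 156, 126 | 28 | 123, 124, 135, 245, 156, 456 |
| 14 | 12, 13, 14, 25, 45, 36, 56 | 29 | $\mathcal B$, 234, 136, 156 |
| 15 | $\mathcal B$, 156, 234, 36 | | |

Some sets are relabelled. The indices $(1,\dots,6)$ of [1] become $(1,5,2,4,6,3)$ in Nos. 11, 12, 16 and 17; $(3,6,4,2,5,1)$ in No. 15; $(6,2,3,4,5,1)$ in No. 22; $(2,3,1,4,5,6)$ in No. 26; and $(1,5,2,6,4,3)$ in No. 29.
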